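\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\y}{\mathbf{y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\rn}[1]{[\![#1]\!]}

\begin{document}

\title{\bf Approximate neighborhood VAR: Which networks allow dimension-free forecasting?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector autoregression (VAR) with many series becomes tractable when each series is regressed only on its neighbors. In practice such a model is an approximation, and we determine on which networks a good approximation can be learned. We consider Gaussian VAR(1) models with known distances, uniformly stable dynamics and a well-conditioned, unknown innovation covariance. Risk is the largest excess mean squared forecast error over unit linear combinations of the series.

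We prove that the risk of the best neighborhood model of each radius can be matched, up to a constant factor and an arbitrarily small additive term, with a sample size $n$ free of the number of series $p$, if and only if the networks have bounded geometry and Yu's property A. The same condition characterizes dimension-free consistency when the approximation error at radius $r$ decays like $\epsilon(r)$, provided that $\int_1^\infty r^{-2}\log\{1/\epsilon(r)\}\,dr$ is finite. This characterization fails whenever the integral diverges. If the autocovariances at lags $0$ and $1$ obey the same decay, we also find the minimax risk up to constant factors, for every finite metric space, decay profile and sample size. Under polynomial decay it is polynomially small in $n$ on lattices, logarithmically small on large binary trees, and of order $\min(1,p/n)$ on expanders.
\end{abstract}

\section{Introduction}

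Time series from stream gauges, weather stations, production lines and social networks usually come with distances between their sources. Nearby series tend to interact more strongly than distant ones. Since the number of series often exceeds their length, one hopes that the distances will let the required length depend on the size of a neighborhood and not on the size of the system.

\citet{GWY} made this precise for series arranged on a line, through the banded VAR. \citet{HRSD} introduced the neighborhood VAR (NVAR), in which the sensors lie in an arbitrary metric space and all coefficients beyond some radius vanish. They proposed it for lattices, spatial data, networks and latent embeddings alike. Related theory for exactly restricted models is given by \citet{SBE} and \citet{ZC}. When the restriction is exact, bounded neighborhoods suffice for consistent estimation, whatever their arrangement.

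In applications, however, dependence fades with distance without vanishing. This situation has mostly been studied for covariance matrices. Minimax rates are known on the line \citep{CZZ}, on lattices \citep{CY} and on Euclidean domains \citep{ACSW}. \citet{BL} considered approximately banded matrices for a general metric, and \citet{Bien} estimated covariances that are banded with respect to a graph. \citet{LV} and \citet{CGT} bounded the variance of a sample covariance multiplied by a given mask. These results do not say on which networks approximate locality is enough, or what the best attainable error is on a given network.

In this article we answer both questions for uniformly stable Gaussian VAR(1) models with well-conditioned innovations.

Theorem 1 shows that the NVAR tolerates misspecification, with a dimension-free sample size, exactly when the networks have bounded neighborhoods and property A. This property was introduced by \citet{Yu} in work on the coarse Baum--Connes conjecture. Euclidean arrays and trees have it, and expanders do not. Without it, a neighborhood model may forecast almost perfectly and yet be impossible to learn from a series of any fixed length.

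Theorem 2 determines how fast the approximation error must decay before property A ceases to be necessary. The boundary is the logarithmic integral in the abstract. On certain regular graphs, decay like $\exp(-r/\log r)$ can be learned and decay like $\exp(-r/\log^2r)$ cannot.

Theorem 3 gives a criterion that applies to every rate of decay. When the autocovariances are also approximately local, it gives the minimax risk on every finite metric space. The constants do not depend on the space, the decay, $n$ or $p$, and no logarithmic factor is lost.

Several ideas come from earlier work. The necessity of property A adapts the duality of \citet{Sako} and the construction of ghost operators by \citet{RW}. We add control of the decay and a statistical lower bound. The comparison of a linear rule with a hardest hypercube follows the strategy of \citet{DLM}, here applied to matrices under the spectral norm. Theorem 2 uses a uniqueness theorem of \citet{Beu}, exponential multipliers as in \citet{Haa}, and the graphs of \citet{Ost}, which build on \citet{AGS}. To our knowledge, the three theorems are new.

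Section 2 presents the model and the estimators, and Section 3 states the theorems. Section 4 works out three cases, and Section 5 is a discussion. The theorems are proved in the Appendix.

\section{The Proposed Model}

A \emph{network} $X$ is the set $\{1,\ldots,p\}$ with a known metric $d$. We observe $\y(0),\ldots,\y(n)\in\mathbb R^p$ from the stationary process
\begin{equation}\label{model}
\y(t)=A\y(t-1)+\mathbf e(t),\qquad \mathbf e(t)\ \text{independent } N(0,\Sigma_e).
\end{equation}
Write $\Gamma_h=E\{\y(t+h)\y(t)^T\}$, so that $A=\Gamma_1\Gamma_0^{-1}$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm row}$ and $\|\cdot\|_{\rm col}$ for the largest Euclidean norm of a row and of a column. The entrywise product is $\circ$, the matrix of ones is $J$, and $D_u$ is the diagonal matrix with diagonal $u$.

For a random matrix $Z$ let
\[
\rn{Z}=\sup_{\|u\|=1}\big(E\|u^TZ\|^2\big)^{1/2}=\|E(ZZ^T)\|^{1/2}.
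\]
This is a norm, and it equals $\|Z\|$ when $Z$ is not random. The \emph{risk} of an estimator is $\rn{\hat A-A}^2$. To interpret it, forecast a combination $u^T\y(t+1)$ in an independent run of the process by $u^T\hat A\y(t)$. The excess mean squared error is $E\{u^T(\hat A-A)\Gamma_0(\hat A-A)^Tu\}$. Under Conditions 1 and 2 below, its maximum over unit vectors $u$ is within constant factors of the risk. Thus the risk covers single sensors, regional totals and contrasts.

\subsection{Construction of Neighborhood}

Let $\N_i^r=\{j:d(i,j)\le r\}$ and $\tau(r)=\max_i|\N_i^r|$. The NVAR matrices of radius $r$ form the space $\B_r=\{B:B_{ij}=0\text{ if }d(i,j)>r\}$. Put
\[
\delta_r(A)=\min_{B\in\B_r}\|A-B\|.
\]
Then $\delta_r(A)^2$ is the risk of the best NVAR of radius $r$.

A \emph{profile} is a continuous nonincreasing function $\epsilon:[0,\infty)\to(0,1]$ with $\epsilon(0)=1$ and $\epsilon(r)\to0$ as $r\to\infty$. Given a profile, define
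\begin{align*}
\K&=\{G:\|G\|\le1,\ \delta_r(G)\le\epsilon(r)\text{ for all }r\ge0\},\\
\omega(\sigma)&=\max\{\|G\|:G\in\K,\ \|G\|_{\rm col}\le\sigma\}.
\end{align*}
The modulus $\omega(\sigma)$ is the largest joint effect of approximately local interactions in which no single series has influence above $\sigma$. We add a subscript $X$ when the network varies.

A family $\X$ of networks has \emph{bounded geometry} if $\sup_{X\in\X}\tau_X(r)<\infty$ for every $r$. It has \emph{property A} if, for all $r,\eta>0$, there is an $S$ such that every $X\in\X$ carries weight vectors $\varphi_1,\ldots,\varphi_p\in\mathbb R^p$, with $\varphi_z$ supported in $\N_z^S$, that satisfy
\begin{equation}\label{propA}
\sum_z\varphi_z(i)^2=1\ \text{ for all } i,\qquad \sum_z\varphi_z(i)\varphi_z(j)\ge1-\eta\ \text{ if } d(i,j)\le r.
\end{equation}
In words, the network can be covered by overlapping windows of bounded radius whose weights change slowly between neighbors. Under bounded geometry this is a standard form of Yu's definition, required uniformly over the family \citep[Proposition 2.4]{Sako}.

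\subsection{Parameter Estimation}

The estimators use the constants $L$ and $\rho$ of Section 3, and $\Lambda=L^3/(1-\rho)^2$. Let $\hat\Gamma_h=n^{-1}\sum_{t=0}^{n-1}\y(t+h)\y(t)^T$ for $h=0,1$.

{\bf Windowed least squares.} For a set $U$ of sensors, let $\tilde A_U=(\hat\Gamma_1)_{UU}\{(\hat\Gamma_0)_{UU}\}^{-1}$ be the least squares fit within $U$. Set it to zero if $(\hat\Gamma_0)_{UU}$ has an eigenvalue below $1/(2L)$, and pad it with zeros to size $p\times p$. Given weights as in \eqref{propA}, define
\begin{equation}\label{window}
\hat A=\sum_zD_{\varphi_z}\tilde A_{U_z}D_{\varphi_z},\qquad U_z=\N_z^{S+r}.
\end{equation}
\citet{HN} combine local inverses in a similar way to estimate precision matrices on the line.

{\bf The optimal taper.} For $0<\sigma\le1$, put $\omega=\omega(\sigma)$ and $\lambda=\sigma^2/\omega$. Let $\W$ be the set of triples $(W,\mu,\nu)=(D_uGD_v,\,u\circ u,\,v\circ v)$, where $G\in\K$ and $u,v$ are nonnegative unit vectors. The taper $M$ is a solution of the convex program
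\begin{equation}\label{program}
\min_{\|M\|\le\sigma^{-4}}\ \max_{(W,\mu,\nu)\in\W}\ \sum_{i,j}\big\{W_{ij}(1-M_{ij})+\lambda(\mu_i+\sigma^4\nu_j)M_{ij}^2\big\}.
\end{equation}
It does not depend on the data. The first term measures bias and the second measures variance.

When $p$ is arbitrarily large, the matrix $M\circ\hat\Gamma_0$ can be nearly singular. We therefore expand $\Gamma_0^{-1}$ in a geometric series and estimate each factor from its own block of time. In the algorithm, $\omega_0$ is a small constant that depends only on $L$ and $\rho$.

\medskip
\noindent{\bf Algorithm: Tapered neighborhood VAR estimation.}
\begin{enumerate}
\item Set $\sigma=n^{-1/2}$ and $\omega=\omega(\sigma)$. If $\omega>\omega_0$, return $\hat A=0$. Otherwise compute $M$ from \eqref{program}.
\item Set $\theta=1-1/(L\Lambda)$, $\ell=\lceil\log\omega/\log\theta\rceil$ and $g=\lceil\log^3n\rceil$.
\item For $k=0,\ldots,\ell$, skip $g$ time points and take the next $N_k+1$ as block $k$, where $N_k=\lfloor n/\{4(k+1)^2\}\rfloor$. Let $\hat\Gamma_h^{(k)}$ be the sample autocovariances of this block.
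\item Set $Z_0=M\circ\hat\Gamma_1^{(0)}/\Lambda$, and $Z_k=I-M\circ\hat\Gamma_0^{(k)}/\Lambda$ for $k\ge1$. Return $\hat A=\sum_{k=0}^{\ell}Z_0Z_1\cdots Z_k$.
\end{enumerate}

\section{Theoretical Properties of Estimation Consistency}

Fix constants $L\ge2$ and $\rho\in(0,1)$. We use the following conditions.
\begin{itemize}
\item \textit{Condition} 1. $\|A^k\|\le L\rho^k$ for all $k\ge0$.
\item \textit{Condition} 2. The eigenvalues of $\Sigma_e$ lie in $[1/L,L]$.
\item \textit{Condition} 3. $\delta_r(A)\le L\epsilon(r)$ for all $r\ge0$.
\item \textit{Condition} 4. $\delta_r(\Gamma_h)\le L\epsilon(r)$ for all $r\ge0$ and $h=0,1$.
\end{itemize}
Condition 1 is the type of stability assumed by \citet{GWY} and \citet{HRSD}. Condition 2 allows the innovations to be correlated at all distances. Condition 3 replaces the exact zeros of the NVAR. Condition 4 is needed only for the sharp upper bound in Theorem 3(a). For polynomial profiles it follows, with a larger constant, from Conditions 1--3 and $\delta_r(\Sigma_e)\le L\epsilon(r)$; see Lemma \ref{alg}.

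We call a family $\X$ \emph{robust} if there is a constant $C_0$ with the following property. For all $r,\eta>0$ there is an $n_0$ such that, for every $n\ge n_0$ and every $X\in\X$, some estimator satisfies
\[
\rn{\hat A-A}^2\le C_0\,\delta_r(A)^2+\eta\qquad\text{for all }(A,\Sigma_e)\text{ obeying Conditions 1 and 2}.
\]
We call $\X$ \emph{learnable with profile $\epsilon$} if
\[
\lim_{n\to\infty}\ \sup_{X\in\X}\ \inf_{\hat A}\ \sup_{\text{Conditions 1--3}}\rn{\hat A-A}^2=0.
\]
In both definitions the estimator may depend on $X$, but the sample size may not.

\begin{theorem}\label{thm1}
Let $\X$ be any family of networks, and let $\epsilon$ be any profile with
\begin{equation}\label{logint}
\int_1^\infty\frac{\log\{1/\epsilon(r)\}}{r^2}\,dr<\infty.
\end{equation}
In model \eqref{model} the following statements are equivalent.
\begin{itemize}
\item[(a)] $\X$ has bounded geometry and property A.
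\item[(b)] $\X$ is robust.
\item[(c)] $\X$ is learnable with profile $\epsilon$.
\end{itemize}
When they hold, estimator \eqref{window} achieves (b) with $C_0$ depending only on $L$ and $\rho$.
\end{theorem}

Property A plays no part when the NVAR is exact. If $A\in\B_r$, Lemmas \ref{schur} and \ref{sample} show that taking row $i$ from $\tilde A_{\N_i^r}$ gives risk $O\{\tau(r)^4/n\}$ on every network. The theorem shows that this indifference to geometry is lost under a tail as small as $\exp(-r^{0.99})$. The next result shows that \eqref{logint} cannot be weakened.

\begin{theorem}\label{thm2}
Let $\epsilon$ be a profile for which the integral in \eqref{logint} diverges. Suppose that, for some $a\ge1$, every $X\in\X$ satisfies $\tau_X(r)\le\exp\{a(r+1)\}$ for all $r$ and has latent positions $x_1,\ldots,x_p\in\ell_1$ with
\[
d(i,j)/a\le\|x_i-x_j\|_1\le d(i,j).
\]
Then $\X$ is learnable with profile $\epsilon$. There is a family of regular graphs of fixed degree that meets these assumptions and lacks property A. That family is learnable with a given profile if and only if the integral in \eqref{logint} diverges.
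\end{theorem}

Both theorems rest on the following description of the risk.

\begin{theorem}\label{thm3}
(a) There are constants $c,C>0$, depending only on $L$ and $\rho$, such that for every network, every profile and every $n\ge1$,
\[
c\,\omega(n^{-1/2})^2\ \le\ \inf_{\hat A}\ \sup_{\text{\rm Conditions 1--4}}\rn{\hat A-A}^2\ \le\ C\,\omega(n^{-1/2})^2
\]
in model \eqref{model}. The Algorithm attains the upper bound. The lower bound holds even when $\Sigma_e$ and $\Gamma_0$ are known.

(b) For every profile $\epsilon$, a family $\X$ is learnable with profile $\epsilon$ if and only if $\sup_{X\in\X}\omega_X(\sigma)\to0$ as $\sigma\to0$.
\end{theorem}

Thus, up to constants, there is only one source of difficulty. Many series may each have an influence too weak to detect, while these influences add up in one forecast.

\section{Three Neighborhood Structures}

We now evaluate the minimax risk $R_n$ of Theorem \ref{thm3}(a) for $\epsilon(r)=(1+r)^{-\alpha}$ with $\alpha>0$. Constants may depend on $L$, $\rho$, $\alpha$ and the parameters $m$ and $\gamma$ below. Balancing approximation error against the number of neighbors suggests the rate
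\[
\bar R_n=\inf_{r\ge0}\{\epsilon(r)^2+\tau(r)/n\}.
\]
By Lemma \ref{basic}, $R_n\ge c\bar R_n$ on every network.

Call $\Phi$ a \emph{kernel} if $\Phi_{ij}=\langle a_i,b_j\rangle$ for vectors of norm at most one in a Hilbert space. Entrywise products of kernels are kernels. For real numbers $s_i,t_j$ and $T>0$, the matrix with entries $(1-|s_i-t_j|/T)_+$ is a kernel, as one sees from normalized indicators of intervals of length $T$. We will use the trapezoid
\begin{equation}\label{trap}
\chi_T(x)=2\{1-|x|/(2T)\}_+-(1-|x|/T)_+.
\end{equation}
It takes values in $[0,1]$, equals $1$ for $|x|\le T$ and vanishes for $|x|\ge2T$.

Suppose that for each $r>0$ there is a linear combination $\Phi$ of kernels, with absolute coefficients summing to at most $C$, that equals $1$ where $d\le r$ and $0$ where $d>Cr$. Split $G\in\K$ as $(J-\Phi)\circ G+\Phi\circ G$. Since $J-\Phi$ annihilates $\B_r$, Lemma \ref{schur} gives
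\[
\omega(\sigma)\le(1+C)\epsilon(r)+C\sigma\tau(Cr)^{1/2}.
\]
For our polynomial profile this implies $R_n\asymp\bar R_n$.

{\it Case 1: Spatial structure.} For sensors at any distinct locations $s_1,\ldots,s_p\in\mathbb R^m$ with Euclidean distance, take $\Phi_{ij}=\prod_{l\le m}\chi_r(s_{il}-s_{jl})$. Hence $R_n\asymp\bar R_n$. On a cubic lattice with unit spacing,
\[
R_n\asymp\min\{n^{-2\alpha/(2\alpha+m)},\,p/n\}.
\]

{\it Case 2: Stream structure.} Let $d$ be path length in a rooted tree with positive edge lengths. Each edge covers a half-open interval $(s,t]$ of distances from the root. Delete the edges whose interval meets $2r\mathbb Z$, and let $P_1$ be the indicator matrix of lying in the same component. Define $P_2$ in the same way from $r+2r\mathbb Z$. Both are kernels, and all components have diameter at most $4r$. A path of length at most $r$ survives at least one of the two deletions. So $\Phi=P_1+P_2-P_1\circ P_2$ qualifies, and $R_n\asymp\bar R_n$. On a complete binary tree with unit edges and $p\ge n\ge2$,
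\[
R_n\asymp(\log n)^{-2\alpha}.
\]

{\it Case 3: Expander structure.} Let $d$ be path length in a connected regular graph whose lazy random walk matrix $P$ has spectral gap at least $\gamma>0$. Then $P^k\in\B_k$ and $\|J/p-P^k\|\le(1-\gamma)^k$, so $cJ/p\in\K$ for some $c>0$. The matrix $J/p$ has norm $1$ and column norms $p^{-1/2}$. Also $\omega(\sigma)\le\min(1,\sigma p^{1/2})$ on every network, because the Frobenius norm dominates the spectral norm. Therefore
\[
R_n\asymp\min(1,p/n).
\]
A cubic expander and a binary tree both have $\tau(r)\le3\cdot2^r$. Yet a small fixed risk needs a bounded sample size on the tree, and a sample size proportional to $p$ on the expander.

\section{Discussion}

The neighborhood VAR is defined in the same way on every metric space, but its value as an approximation depends on the geometry. In the setting studied here, counting neighbors gives the correct rate for spatial arrays and stream networks under polynomial decay. On a general network it can be wrong even about consistency. The modulus $\omega$ then replaces the count, and it is determined by the distances and the profile before any data are collected. Theorem \ref{thm2} also gives a role to the latent embeddings suggested by \citet{HRSD}: a faithful embedding in $\ell_1$ can substitute for property A when dependence decays fast enough.

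\subsection{Limitations}

Our results concern Gaussian models of order one with known distances. The estimators use $L$, $\rho$ and the radius or profile, and we have not studied adaptation or numerical performance. The risk takes the maximum over $u$ outside the expectation. The lower bounds therefore extend to $E\|\hat A-A\|^2$, but we claim no upper bound for that loss. Without Condition 4 we characterize learnability but not the rate. When the integral in \eqref{logint} diverges, Theorem \ref{thm3}(b) is an exact criterion, but we do not have a purely geometric form of it.

\appendix
\section{Supplementary Material}

Unless stated otherwise, $C$ denotes a constant that depends only on $L$ and $\rho$. The proofs of Theorems \ref{thm1} and \ref{thm2} use Theorem \ref{thm3}(b). The proof of Theorem \ref{thm3} does not use them.

\subsection{Proof of Theorem 1}

{\it (a) implies (b).} Take weights satisfying \eqref{propA}, and write $D_z=D_{\varphi_z}$ and $\Phi=\sum_z\varphi_z\varphi_z^T$. With $A_U^*$ as in Lemma \ref{sample}, the error of \eqref{window} is
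\[
\hat A-A=\sum_zD_z(\tilde A_{U_z}-A^*_{U_z})D_z+\sum_zD_z(A^*_{U_z}-A)D_z+(\Phi-J)\circ A.
\]
Since $\sum_zD_z^2=I$, the Cauchy--Schwarz inequality gives $\|\sum_zx_z^TD_z\|^2\le\sum_z\|x_z\|^2$ for any vectors $x_z$. So, for a unit vector $u$, the first sum multiplied on the left by $u^T$ has mean squared norm at most
\[
\sum_z\|D_zu\|^2\,E\|\tilde A_{U_z}-A^*_{U_z}\|^2\le C\tau(S+r)^2/n.
\]
Term $z$ of the second sum involves only rows and columns in $\N_z^S$, and $\N_i^r\subset U_z$ for $i\in\N_z^S$. By Lemmas \ref{sample}(ii) and \ref{schur}(i), that sum has norm at most $C\delta_r(A)$.

For the last term, write $A=B+R$ with $B\in\B_r$ and $\|R\|=\delta_r(A)$, so that $\|B\|\le2L$. As $\Phi$ is a kernel, $\|(\Phi-J)\circ R\|\le2\delta_r(A)$. The absolute row and column sums of $(\Phi-J)\circ B$ are at most $2L\eta\tau(r)$, and hence so is its norm. Altogether,
\[
\rn{\hat A-A}\le C\big\{\delta_r(A)+\eta\tau(r)+\tau(S+r)n^{-1/2}\big\}.
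\]
Choose $\eta$ small and then $n$ large. By bounded geometry the choices are uniform over $\X$.

{\it (b) implies (c).} Under Condition 3 the risk is eventually at most $C_0L^2\epsilon(r)^2+\eta$, where $r$ and $\eta$ are arbitrary.

{\it (c) implies (a).} Theorem \ref{thm3}(b) gives $\sup_X\omega_X(\sigma)\to0$, and Lemma \ref{basic} then gives bounded geometry. Suppose that property A fails for some $r$ and $\eta$. We may take $r\ge1$ and $\eta\le1$, and we put $\beta=\eta/2$. Fix any $S$, and choose $X\in\X$ on which no weights satisfy \eqref{propA}.

{\it Step 1: A matrix with a positive eigenvalue that no window detects.} Let $\mathcal P$ be the convex cone of sums $Q=\sum_zQ^z$, where $Q^z$ is positive semidefinite and supported on $\N_z^S\times\N_z^S$. Let $\mathcal U$ be the open convex set of symmetric matrices with $|Q_{ij}-1|<\beta$ whenever $d(i,j)\le r$. These sets are disjoint. Otherwise the weights $\varphi_z(i)=(Q^z_{ii}/Q_{ii})^{1/2}$ would satisfy \eqref{propA}, because for $d(i,j)\le r$,
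\[
\sum_z\varphi_z(i)\varphi_z(j)\ge\frac{Q_{ij}}{(Q_{ii}Q_{jj})^{1/2}}\ge\frac{1-\beta}{1+\beta}\ge1-\eta.
\]
By separation there is a symmetric $V\ne0$ with ${\rm tr}(VQ)\le0$ on $\mathcal P$ and ${\rm tr}(VQ)\ge0$ on $\mathcal U$. The first inequality says that the restriction of $V$ to each $\N_z^S$ is negative semidefinite. The second forces $V\in\B_r$ and $\sum_{i,j}V_{ij}\ge\beta\sum_{i,j}|V_{ij}|$.

Let $w_i=\sum_j|V_{ij}|$ and $B_{ij}=V_{ij}/(w_iw_j)^{1/2}$, with $0/0=0$. Then $B\in\B_r$ is symmetric, and $\|B\|\le1$ by the Cauchy--Schwarz inequality. Its restriction to each $\N_z^S$ is negative semidefinite. Testing on the vector $(w_i^{1/2})$ shows that its largest eigenvalue is at least $\beta$. Write this eigenvalue as $\cos\vartheta$, where $0\le\vartheta\le\pi/2-\beta$.

{\it Step 2: A bump function with the prescribed decay.} We use the classical construction by infinite convolution. Put $\phi(x)=\log\{1/\epsilon(rx)\}+2\log(1+x)$. By \eqref{logint} and monotonicity, $\sum_k2^{-k}\lceil\phi(2^{k+1})\rceil<\infty$. For each $k\ge k_0$ take $2\lceil\phi(2^{k+1})\rceil$ independent uniform variables on $[-3\cdot2^{-k},3\cdot2^{-k}]$, and add all of them. For large $k_0$ the sum lies in $[-\beta,\beta]$.

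Its characteristic function $\hat\psi$ is nonnegative, since the factors come in equal pairs. For $2^k\le x<2^{k+1}$ with $k\ge k_0$, each factor of level $k$ has modulus at most $1/3$. Hence $\hat\psi(x)$ is at most a constant times $\epsilon(rx)/(1+x)^2$ for all $x\ge0$. The sum therefore has a continuous even density $\psi$, with $\psi(0)>0$.

Define $f(\cos t)=\psi(t-\vartheta)+\psi(t+\vartheta)$ for $|t|\le\pi$. Then $f=0$ on $[-1,0]$ and $f(\cos\vartheta)\ge\psi(0)$. The $k$th Chebyshev coefficient of $f$ has modulus at most $\hat\psi(k)$. Let $f_s$ be the sum of the Chebyshev terms of degree at most $s/r$. On $[-1,1]$ we obtain
\[
|f|\le C_1,\qquad |f-f_s|\le C_1\epsilon(s)\quad\text{for all } s\ge0.
\]
Here $C_1$ and $\psi$ depend on $r$, $\eta$ and $\epsilon$, but not on $S$ or $X$.

{\it Step 3: A large matrix with small columns.} Put $G=f(B)/C_1$. Since $f_s(B)\in\B_s$, we have $G\in\K$. Also $\|G\|\ge\psi(0)/C_1$.

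Fix $j$, and obtain $B_j$ from $B$ by setting the rows and columns outside $\N_j^S$ to zero. Its spectrum lies in $[-1,0]$, so $f(B_j)=0$. The matrices $B^k$ and $B_j^k$ have the same $j$th column when $kr\le S$, and hence so do $f_S(B)$ and $f_S(B_j)$. Thus column $j$ of $f(B)$ has norm at most
\[
\|(f-f_S)(B)\|+\|(f_S-f)(B_j)\|\le2C_1\epsilon(S).
\]
It follows that $\omega_X\{2\epsilon(S)\}\ge\psi(0)/C_1$. As $S$ was arbitrary, this contradicts $\sup_X\omega_X(\sigma)\to0$. \hfill$\square$

\subsection{Proof of Theorem 2}

Suppose that $\X$ is not learnable. By Theorem \ref{thm3}(b) there are networks $X_k\in\X$, matrices $G_k\in\K_{X_k}$, unit vectors $u_k,v_k$ and a number $b>0$ with
\[
\|G_k\|_{\rm col}\to0,\qquad u_k^TG_kv_k\ge b.
\]
On $X_k$ let $\Phi(t)_{ij}=\exp(-t\|x_i-x_j\|_1)$. For $t\ge0$ this matrix has unit diagonal and is positive semidefinite, being an entrywise product of the corresponding one-dimensional covariance matrices. So it is a kernel. Put $t_0=a(a+1)$ and $t_1=t_0+1$, and define
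\[
f_k(t)=u_k^T\{\Phi(t)\circ G_k\}v_k,\qquad 0\le t\le t_1.
\]
Then $|f_k|\le1$ and $f_k(0)\ge b$.

For $t\ge t_0$, the row and column sums of $\Phi(t)$ are at most $\sum_{l\ge0}\tau(l+1)e^{-tl/a}\le2e^{2a}$. Every entry of $G_k$ is bounded by $\|G_k\|_{\rm col}$. Hence $f_k\to0$ uniformly on $[t_0,t_1]$.

Next we approximate $f_k$ by polynomials. For an integer $r\ge1$, replace $G_k$ by a nearest $B\in\B_r$. This changes $f_k$ by at most $\epsilon(r)$, and $\|B\|\le2$. For $d(i,j)\le r$, replace $\Phi(t)_{ij}$ by the first $Kr$ terms of its Taylor series, where $K$ is an integer. The further change is at most
\[
2\tau(r)\frac{(t_1r)^{Kr}}{(Kr)!}\le2e^{a(r+1)}(et_1/K)^{Kr}\le e^{-r},
\]
if $K$ is large enough in terms of $a$. So each $f_k$ is within $\epsilon(r)+e^{-r}$ of a polynomial of degree at most $Kr$.

A bounded sequence that is uniformly approximable by finite-dimensional spaces is precompact. A subsequence of $f_k$ therefore converges uniformly to a continuous $f$. This limit satisfies $f(0)\ge b$ and vanishes on $[t_0,t_1]$. In the notation of Lemma \ref{beurling}, it also satisfies $E_{Kr}(f)\le\epsilon(r)+e^{-r}$.

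We claim that
\[
\sum_{r\ge1}r^{-2}\min[\log\{1/\epsilon(r)\},r]=\infty.
\]
If $\log\{1/\epsilon(r)\}\le r$ for all large integers $r$, this follows from the divergence of the integral. Otherwise there are arbitrarily large integers $r_0$ with $\log\{1/\epsilon(r_0)\}>r_0$. The tail of the series from such an $r_0$ is at least $r_0\sum_{r\ge r_0}r^{-2}\ge1$, so the series again diverges. Since $E_m(f)$ is nonincreasing in $m$, Lemma \ref{beurling} applies. It gives $f\equiv0$, a contradiction.

It remains to give the example. \citet{Ost} constructed connected graphs of a fixed degree $k\ge3$, with girth tending to infinity, whose path metrics embed in $\ell_1$ with uniformly bounded distortion. They satisfy our assumptions. They lack property A \citep{Wil}, for the following reason. When the girth exceeds $2S+1$, each $\N_z^S$ induces a tree, whose adjacency matrix has norm at most $2(k-1)^{1/2}$. If $H$ is the adjacency matrix of the graph, then \eqref{propA} with $r=1$ would give
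\[
(1-\eta)kp\le\sum_z\varphi_z^TH\varphi_z\le2(k-1)^{1/2}p,
\]
which is false for small $\eta$. By Theorem \ref{thm1}, this family is not learnable when \eqref{logint} holds. \hfill$\square$

\subsection{Proof of Theorem 3}

{\it Lower bound in (a).} Let $G\in\K$ attain $\omega=\omega(n^{-1/2})$, and put $c_0=\min(\rho,1/4)$. For $s\in\{-1,1\}^p$ let
\[
A_s=c_0GD_s,\qquad \Sigma_e=I-c_0^2GG^T.
\]
Then $\Gamma_0=I$ and $\Gamma_1=A_s$, and Conditions 1--4 hold. If $s$ and $s'$ differ in one coordinate, the Kullback--Leibler divergence between the two laws of the data is
\[
\frac n2\big\|\Sigma_e^{-1/2}(A_s-A_{s'})\big\|_F^2\le\frac n2\cdot\frac{16}{15}\cdot\frac{4c_0^2}{n}\le\frac2{15}.
\]
By Pinsker's inequality their total variation distance is at most $1/2$.

Choose a unit vector $u$ such that $b=G^Tu$ has norm $\omega$. Coordinate $j$ of $u^TA_s$ is $c_0s_jb_j$. We now apply Assouad's argument. Pair the sign vectors that differ only at $j$, and use $(x-t)^2+(x+t)^2\ge2t^2$ on the overlap of their laws. The mean squared error of any estimator of coordinate $j$, averaged over $s$, is then at least $c_0^2b_j^2/2$. Summing over $j$ gives the lower bound $c_0^2\omega^2/2$.

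\medskip
{\it Upper bound in (a).} If $\omega>\omega_0$, the risk of $\hat A=0$ is at most $L^2\le L^2\omega^2/\omega_0^2$. So let $\omega\le\omega_0$. By Lemma \ref{basic}, $n\ge\omega^{-2}$, and hence $\ell\le C\log(1/\omega)\le C\log n$. We have $\sum_kN_k\le n/2$. For small $\omega_0$ the sample size is large, so the blocks and gaps fit in the sample and $N_k\ge n/\{8(k+1)^2\}$.

Put $T=I-\Gamma_0/\Lambda$. By Lemma \ref{sample}(i), $\|T\|\le\theta$ and
\begin{equation}\label{neumann}
A=\sum_{k\ge0}(\Gamma_1/\Lambda)T^k.
\end{equation}

{\it Step 1: One block.} Coordinate $j$ of $u^T(M\circ\hat\Gamma_h^{(k)})$ is $\sum_iu_iM_{ij}(\hat\Gamma_h^{(k)})_{ij}$. By Lemma \ref{sample}(i) its variance is at most $2\Lambda^2\sum_iu_i^2M_{ij}^2/N_k$. For a unit vector $u$, these variances sum to at most $2\Lambda^2\|M\|_{\rm row}^2/N_k$. Condition 4 gives $\Gamma_h/\Lambda\in\K$. Lemma \ref{taper} now bounds both variance and bias:
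\begin{equation}\label{block}
\rn{M\circ\hat\Gamma_h^{(k)}-\Gamma_h}\le C(k+1)\omega.
\end{equation}

{\it Step 2: Independent blocks.} Just before the gap that precedes block $k$, restart the recursion from a fresh independent $N(0,\Gamma_0)$ vector, and run it with the original innovations. Let $Z_k'$ and $\hat A'$ be computed from these restarted blocks. The $Z_k'$ are independent, and each has the same law as $Z_k$.

For independent random matrices, conditioning on the first factor gives $\rn{YZ}\le\rn{Y}\,\rn{Z}$. Since $(\ell+1)\omega$ is small when $\omega_0$ is small, \eqref{block} gives $\rn{Z_0'}\le2$ and $\rn{Z_k'}\le\theta_1:=(1+\theta)/2$ for $1\le k\le\ell$. Replacing one factor at a time, we get
\[
\rn{Z_0'\cdots Z_k'-(\Gamma_1/\Lambda)T^k}\le C(k+1)^2\theta_1^k\,\omega.
\]
These bounds sum to at most $C\omega$. The terms of \eqref{neumann} with $k>\ell$ have total norm at most $C\theta^\ell\le C\omega$. Thus $\rn{\hat A'-A}\le C\omega$.

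{\it Step 3: Removing the restart.} This comparison must not depend on $p$. Let $x$ be a random vector whose coordinates are polynomials of degree at most $q$ in a Gaussian family. Let $\xi$ be a centered Gaussian vector, linear in the same family, whose coordinates have standard deviations at most $s$. Gaussian hypercontractivity gives $(Ex_i^4)^{1/2}\le3^qEx_i^2$ \citep[Chapter 5]{Jan}. The Cauchy--Schwarz inequality, applied to each coordinate, then gives
\begin{equation}\label{hyper}
E\|D_\xi x\|^2\le3^{q+1}s^2E\|x\|^2.
\end{equation}

Now $M\circ(\xi\zeta^T)=D_\xi MD_\zeta$ and $\|M\|\le n^2$. Within a block, the original and restarted series have coordinates with standard deviations at most $C$. By Condition 1, the coordinates of their difference have standard deviations at most $C\rho^g$. Apply \eqref{hyper} twice to a polynomial row vector of degree at most $2\ell$. Right multiplication by $Z_k$ or $Z_k'$ multiplies its root mean square norm by at most $C9^\ell n^2$. For $Z_k-Z_k'$ the factor is at most $C9^\ell n^2\rho^g$. Each multiplication raises the degree by at most two. Starting from $u^T$ and replacing one factor at a time gives
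\[
\rn{\hat A-\hat A'}\le(\ell+1)^2(C9^\ell n^2)^{\ell+1}\rho^g\le\exp(C\log^2n)\,\rho^{\log^3n}\le Cn^{-1/2}\le C\omega.
\]
This proves (a).

\medskip
{\it Proof of (b).} Necessity follows from the lower bound in (a). Conversely, suppose that $\sup_X\omega_X(\sigma)\to0$. By Lemma \ref{basic} the family has bounded geometry. Fix $\sigma\in(0,1]$ and radii $r\le r'$. If $d(i,j)\le r$, let $\check A_{ij}$ be entry $(i,j)$ of $\tilde A_U$ with $U=\N_i^{r'}$. Otherwise let $\check A_{ij}=0$.

The discarded entries in a column of $A$ have norm at most $\delta_r(A)$. So Lemma \ref{sample}(ii) and Condition 3 give, for every $j$,
\[
E\sum_i(\check A_{ij}-A_{ij})^2\le L^2\epsilon(r)^2+C\tau(r)\big\{\epsilon(r')^2+\tau(r')^2/n\big\}.
\]
Choose $r$, then $r'$, and then $n$ large, so that the right side is at most $\sigma^2$ on every $X\in\X$. Let $M$ solve \eqref{program} at this $\sigma$. Since $A/L\in\K$, Lemmas \ref{schur}(iii) and \ref{taper} give
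\[
\rn{M\circ\check A-A}\le\sigma\|M\|_{\rm row}+\|(J-M)\circ A\|\le C\omega_X(\sigma).
\]
Letting $\sigma\to0$ completes the proof. \hfill$\square$

\section{Technical lemmas}

The first lemma collects standard facts about entrywise products. Kernels are defined in Section 4.

\begin{lemma}\label{schur}
(i) Let $P_k,Q_k$ be finitely many diagonal matrices with $\sum_kP_k^2\preceq I$ and $\sum_kQ_k^2\preceq I$. Then $\|\sum_kP_kG_kQ_k\|\le\max_k\|G_k\|$. If every $G_k$ lies in $\K$, so does the sum.

(ii) If $\Phi$ is a kernel, then $\|\Phi\circ G\|\le\|G\|$, and $G\in\K$ implies $\Phi\circ G\in\K$.

(iii) If $M$ is fixed and $Z$ is random, then $\rn{M\circ Z}^2\le\|M\|_{\rm row}^2\max_jE\sum_iZ_{ij}^2$.
\end{lemma}

\begin{proof}
For unit vectors $u,v$ we have $\sum_k\|P_ku\|\,\|Q_kv\|\le1$, which gives the norm bound in (i). Diagonal multiplication preserves $\B_r$, so the same bound holds for $\delta_r$. For (ii), expand the vectors that define $\Phi$ in an orthonormal basis of their span, and apply (i) with all $G_k=G$. For (iii), use $(\sum_iu_iM_{ij}Z_{ij})^2\le(\sum_iu_i^2M_{ij}^2)(\sum_iZ_{ij}^2)$, take expectations and sum over $j$.
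\end{proof}

\begin{lemma}\label{basic}
Let $0<\sigma\le1$ and $\omega=\omega(\sigma)$. Then $\omega\ge\min\{\epsilon(r),\sigma\tau(r)^{1/2}\}$ for all $r$, and $\sigma\le\omega\le1$. If $\omega<1$, some $r$ satisfies $\epsilon(r)\le2\omega$ and $\sigma\tau(r)^{1/2}\le\omega$.
\end{lemma}

\begin{proof}
Choose $i$ with $|\N_i^r|=\tau(r)$. Let $G$ vanish outside row $i$. Let that row be constant on $\N_i^r$ and zero elsewhere, with norm $\min\{\epsilon(r),\sigma\tau(r)^{1/2}\}$. Then $\delta_s(G)=0$ for $s\ge r$ and $\delta_s(G)\le\epsilon(r)\le\epsilon(s)$ for $s<r$. So $G\in\K$, and $\|G\|_{\rm col}\le\sigma$. Taking $r=0$ gives $\omega\ge\sigma$. For the last assertion, use continuity to choose $r$ with $\omega<\epsilon(r)\le2\omega$.
\end{proof}

The next lemma is the main step. It turns the absence of a hard instance into one taper that works for all of $\K$.

\begin{lemma}\label{taper}
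Let $0<\sigma\le1$ and $\omega=\omega(\sigma)$. Every solution $M$ of \eqref{program} satisfies
\[
\sup_{G\in\K}\|(J-M)\circ G\|\le26\,\omega,\qquad \|M\|_{\rm row}^2\le26\,\omega^2/\sigma^2,\qquad \|M\|\le\sigma^{-4}.
\]
\end{lemma}

\begin{proof}
It suffices to show that the value of \eqref{program} is at most $26\omega$. The first bound then follows by dropping the quadratic term, since the signs of $u$ and $v$ can be absorbed in $G$. The second follows by taking $G=0$ and letting $u$ be a coordinate vector. If $\omega=1$, the choice $M=0$ has value at most $1$. So assume that $\sigma\le\omega<1$.

{\it Step 1: Exchanging the minimum and maximum.} The set $\W$ is compact, and we claim that it is convex. Take triples generated by $(G_k,u_k,v_k)$, with convex weights $\pi_k$. Define nonnegative unit vectors by $u\circ u=\sum_k\pi_ku_k\circ u_k$ and $v\circ v=\sum_k\pi_kv_k\circ v_k$. Put $P_k=\pi_k^{1/2}D_{u_k}D_u^{-1}$ and $Q_k=\pi_k^{1/2}D_{v_k}D_v^{-1}$, with $0/0=0$ here and below. Then
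\[
\sum_k\pi_kD_{u_k}G_kD_{v_k}=D_u\Big(\sum_kP_kG_kQ_k\Big)D_v,
\]
and the middle factor lies in $\K$ by Lemma \ref{schur}(i). This proves the claim. The objective is continuous, convex in $M$ and affine in $(W,\mu,\nu)$. By the minimax theorem, we may fix $(G,u,v)$ and minimize over $M$.

An unconstrained minimizer is
\[
M_{ij}=\frac{G_{ij}}{4\lambda\sigma^2}\cdot\frac{2u_i(\sigma^2v_j)}{u_i^2+\sigma^4v_j^2}.
\]
The second factor is a kernel. Indeed, for $a,b>0$, the number $2ab/(a^2+b^2)$ is the inner product of the unit vectors $2^{1/2}ae^{-ta^2}$ and $2^{1/2}be^{-tb^2}$ in $L_2(0,\infty)$. Hence $\|M\|\le1/(4\lambda\sigma^2)\le\sigma^{-4}$, and this minimizer is feasible. The minimum is
\begin{equation}\label{dual}
u^TGv-\frac{s^2}{4\lambda},\qquad\text{where}\quad s^2=\sum_{i,j}\frac{u_i^2v_j^2G_{ij}^2}{u_i^2+\sigma^4v_j^2}.
\end{equation}

To bound $u^TGv$, put $T=\log(1/\sigma)$ and $\Phi_{ij}=\chi_T(\log u_i-\log v_j)$, with $\Phi_{ij}=0$ if $u_iv_j=0$. By \eqref{trap}, $\Phi$ is twice one kernel minus another.

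{\it Step 2: Pairs with very different weights.} Take $r$ from Lemma \ref{basic}, and write $G=B+R$ with $B\in\B_r$ and $\|R\|\le2\omega$. Then $\|(J-\Phi)\circ R\|\le8\omega$. Since $\|B\|\le3$, the absolute row and column sums of $B$ are at most $3\tau(r)^{1/2}\le3\omega/\sigma$. Wherever $\Phi_{ij}\ne1$ we have $u_iv_j\le\sigma(u_i^2+v_j^2)$. Therefore
\[
u^T\{(J-\Phi)\circ G\}v\le8\omega+\sigma\sum_{i,j}(u_i^2+v_j^2)|B_{ij}|\le14\omega.
\]

{\it Step 3: The remaining pairs.} The matrix $H=\Phi\circ G/3$ lies in $\K$. Let $h_j$ be the norm of its $j$th column. Wherever $\Phi_{ij}\ne0$ we have $u_i\ge\sigma^2v_j$, so that $v_j^2\le2u_i^2v_j^2/(u_i^2+\sigma^4v_j^2)$. It follows that $\sum_jv_j^2h_j^2\le s^2$.

Divide column $j$ of $H$ by $(1+h_j^2/\sigma^2)^{1/2}$. The resulting matrix lies in $\K$ and has column norms at most $\sigma$, so its norm is at most $\omega$. Hence
\[
u^THv\le\omega\Big\{\sum_jv_j^2(1+h_j^2/\sigma^2)\Big\}^{1/2}\le\omega(1+s/\sigma).
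\]
Together with Step 2, this shows that \eqref{dual} is at most
\[
17\omega+\frac{3\omega s}{\sigma}-\frac{s^2}{4\lambda}\le17\omega+\frac{9\lambda\omega^2}{\sigma^2}=26\omega.\qedhere
\]
\end{proof}

\begin{lemma}\label{sample}
Suppose that Conditions 1 and 2 hold.

(i) We have $\Gamma_0\succeq I/L$ and $\|\Gamma_h\|\le\Lambda$. If $\hat\Gamma_h$ is an average over $N$ consecutive times, then ${\rm var}(a^T\hat\Gamma_hb)\le2\Lambda^2\|a\|^2\|b\|^2/N$ for all vectors $a,b$.

(ii) Let $A_U^*=(\Gamma_1)_{UU}\{(\Gamma_0)_{UU}\}^{-1}$, padded with zeros. Then $E\|\tilde A_U-A_U^*\|^2\le C|U|^2/n$. If $\N_i^r\subset U$ for all $i\in U_0$, then $\|(A_U^*-A)_{U_0U}\|\le L\Lambda\,\delta_r(A)$.
\end{lemma}

\begin{proof}
(i) We have $\Gamma_0\succeq\Sigma_e$. The moving average representation shows that the covariance matrix of any stacked stretch of the series has norm at most $\|\Sigma_e\|(\sum_k\|A^k\|)^2\le\Lambda$. Let $\xi_t=a^T\y(t+h)$ and $\zeta_t=b^T\y(t)$, with $N\times N$ covariance blocks $V_{\xi\xi}$, $V_{\zeta\zeta}$ and $V_{\xi\zeta}$. The Gaussian fourth moment formula gives
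\[
{\rm var}\Big(\sum_t\xi_t\zeta_t\Big)={\rm tr}(V_{\xi\xi}V_{\zeta\zeta})+{\rm tr}(V_{\xi\zeta}^2)\le2N\Lambda^2\|a\|^2\|b\|^2.
\]

(ii) Let $\Delta_h=(\hat\Gamma_h-\Gamma_h)_{UU}$, and note that $\|A_U^*\|\le L\Lambda$. If the fit is not set to zero, then $\tilde A_U-A_U^*=(\Delta_1-A_U^*\Delta_0)\{(\hat\Gamma_0)_{UU}\}^{-1}$. If it is set to zero, then $\|\Delta_0\|\ge1/(2L)$. In both cases the error is at most $C(\|\Delta_0\|_F+\|\Delta_1\|_F)$, and (i) bounds each entry. Finally, $\Gamma_1=A\Gamma_0$ gives
\[
(A_U^*-A)_{U_0U}=A_{U_0U^c}(\Gamma_0)_{U^cU}\{(\Gamma_0)_{UU}\}^{-1}.
\]
Every member of $\B_r$ vanishes on $U_0\times U^c$, so $\|A_{U_0U^c}\|\le\delta_r(A)$.
\end{proof}

\begin{lemma}\label{alg}
Let $\epsilon(r)=(1+r)^{-\alpha}$. If Conditions 1--3 hold and $\delta_r(\Sigma_e)\le L\epsilon(r)$ for all $r$, then $\delta_r(\Gamma_h)\le L'\epsilon(r)$ for $h=0,1$ and all $r$, where $L'$ depends only on $L$, $\rho$ and $\alpha$.
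\end{lemma}

\begin{proof}
We have $\Gamma_h=\sum_{k\ge0}A^{k+h}\Sigma_e(A^k)^T$. For term $k$, put $s=r/(2k+2)$ and $\delta=L\epsilon(s)\le L(2k+2)^\alpha\epsilon(r)$. Take $B,V\in\B_s$ within $\delta$ of $A$ and $\Sigma_e$. Then $B^{k+h}V(B^k)^T\in\B_r$. Let $\rho_1=(1+\rho)/2$.

If $L\delta\le(1-\rho)/2$, expanding the powers of $A+(B-A)$ gives $\|B^j\|\le L(\rho+L\delta)^j\le L\rho_1^j$. Replacing one factor at a time then bounds the error in term $k$ by $C(k+1)\rho_1^{2k}\delta$. If $L\delta>(1-\rho)/2$, approximating the term by zero gives the same bound. Summing over $k$ proves the lemma.
\end{proof}

The last lemma is quoted from \citet{Beu}; see also \citet[Chapter VII]{Koo}.

\begin{lemma}\label{beurling}
Let $f$ be continuous on a compact interval, and let $E_m(f)$ be its uniform distance from the polynomials of degree at most $m$. If $\sum_{m\ge1}m^{-2}\log^+\{1/E_m(f)\}=\infty$ and $f$ vanishes on a subinterval of positive length, then $f\equiv0$.
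\end{lemma}

\end{document}
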